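\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{model}{Model}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Top}{\mathrm{top}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\Full}{\textsf{RTPM-full}}
\newcommand{\Disj}{\textsf{RTPM-disjoint}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}

\title{Sample Splitting Is Necessary for the\\ Restarted Truncated Power Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

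\begin{document}
\maketitle

\begin{abstract}
In sparse PCA, one observes $n$ samples in $\R^d$ and must estimate the $s$-sparse top eigenvector of their covariance. Kumar, Sarkar, Tian and Zhang showed that a restarted truncated power method does this for general covariances with $O(s^2\log s\log d)$ samples, provided that each iteration receives a fresh batch. They left open whether the guarantee extends to the version used in their experiments, which reuses one sample covariance throughout.

We show that it does not, even for Gaussian data. With sample reuse the method needs $\Omega(s^3)$ samples in the worst case, for every truncation level and any number of iterations. This is tight up to a factor of $\log d$, so splitting the sample saves a polynomial factor. On our hard instance, the iterates learn the sampling error and use it to cancel their own correlation with the signal. We also show that the sample complexity of the split method is exactly $\Theta(s^2\log s\log d)$.
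\end{abstract}

\section{Introduction}

Sparsity makes principal component analysis possible with far fewer samples than dimensions \cite{JL09}. When the top eigenvector has $s$ nonzero entries, semidefinite programming recovers it from $O(s^2\log d)$ samples \cite{VCLR13}, and the exponent $2$ is believed to be optimal for efficient algorithms \cite{BR13}. Kumar, Sarkar, Tian and Zhang \cite{KSTZ26} recently gave a combinatorial method that nearly matches this bound in the following model, where we normalize the top eigenvalue to $1$.

\begin{model}[General model]\label{model}
The covariance $\Sigma\in\R^{d\times d}$ has $\lambda_1(\Sigma)=1$ and $\lambda_2(\Sigma)\le 0.9$, and its unit top eigenvector $v$ has at most $s$ nonzero entries. We observe $n$ independent samples from a $1$-sub-Gaussian distribution with covariance $\Sigma$. The instance is \emph{Gaussian} if this distribution is $N(0,\Sigma)$.
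\end{model}

\noindent\textbf{The restarted truncated power method.} The method of \cite{KSTZ26} has a truncation level $r$ and an iteration count $T$. For each $j\in[d]$ it runs the iteration of Yuan and Zhang \cite{YZ13},
\[
u_0^{(j)}=e_j,\qquad u_t^{(j)}=\frac{\Top_r(\hS_t u_{t-1}^{(j)})}{\|\Top_r(\hS_t u_{t-1}^{(j)})\|}\quad (t\in[T]),
\]
where $\Top_r$ keeps the $r$ entries of largest magnitude. It returns the vector $u_T^{(j)}$ with the largest quadratic form under the sample covariance $\hS=\frac1n\sum_i x_ix_i^\top$. There are two variants.
\begin{itemize}
\item In \Disj, the $\hS_t$ are the sample covariances of disjoint batches of size $B=\lfloor n/T\rfloor$.
\item In \Full, $\hS_t=\hS$ for all $t$. There is one batch, of size $B=n$.
\end{itemize}
Theorem 1 of \cite{KSTZ26} shows that \Disj, with suitable $r=\Theta(s^2)$ and $T=\Theta(\log s)$, returns $u$ with $\ip uv^2\ge0.9$ with probability $1-\delta$ once $n\ge Cs^2\log s\log(d/\delta)$.

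\medskip\noindent\textbf{Sample reuse.} Splitting is usually a convenience of the analysis, and is dropped in practice. Indeed, \cite{KSTZ26} find that the two variants have similar error in simulations, use \Full\ in their remaining experiments, and suggest that their analysis may extend to it. This leaves the following question.
\begin{center}
\emph{Does the restarted truncated power method succeed with $s^2\cdot\mathrm{polylog}(d)$ samples\\ when the samples are reused?}
\end{center}

\subsection{Contributions}

\textbf{A cubic lower bound.} We answer the question in the negative.

\begin{theorem}[Informal, see Theorem~\ref{thm:full}]
Let $d$ be a large polynomial in $s$, and let $n\le cs^3$. For every $r$, there is a Gaussian instance of Model~\ref{model} on which, with probability at least $0.9$, every iterate of every restart of \Full\ has squared correlation at most $0.1$ with $v$.
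\end{theorem}

The arguments of \cite{YZ13,KSTZ26} show that $O(s^3\log d)$ samples suffice (Proposition~\ref{prop:upper}), so the exponent is exactly $3$. The two variants are also separated on a single instance. Take $d=s^6$, the level $r=\Theta(s^2)$ prescribed in \cite{KSTZ26}, and any $n$ with $Cs^2\log^2s\le n\le cs^3$. On the instance of Proposition~\ref{prop:main}, \Disj\ reaches squared correlation $0.9$, while \Full\ never exceeds $O(1/s)$.

\medskip\noindent\textbf{The split analysis is tight.} Theorem~\ref{thm:disjoint} shows that \Disj\ needs $\Omega(s^2\log s\log d)$ samples for every choice of $r$ and $T$. Its factor of $\log s$ over semidefinite programming is therefore a property of the algorithm. The worst-case sample complexities, for $d\ge s^C$, are as follows.
\begin{center}
\begin{tabular}{lll}
\hline
 & Lower bound & Upper bound\\
\hline
\Disj & $\Omega(s^2\log s\log d)$ (Theorem~\ref{thm:disjoint}) & $O(s^2\log s\log d)$ \cite{KSTZ26}\\
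\Full & $\Omega(s^3)$ (Theorem~\ref{thm:full}) & $O(s^3\log d)$ (Proposition~\ref{prop:upper})\\
\hline
\end{tabular}
\end{center}

\noindent\textbf{Overview of the construction.} When $v$ is flat, the best restart has correlation about $s^{-1/2}$ with it. The error vector $(\hS-\Sigma)v$ has entries of order $n^{-1/2}$. An $r$-sparse unit vector whose signs oppose this error has inner product about $-\sqrt{r/n}$ with it. This can cancel the correlation when $n\lesssim rs$, and we show separately that $r\gtrsim s^2$ is necessary.

The difficulty is to make the algorithm find these signs. The vector $(\hS-\Sigma)v$ enters an iterate with weight only $s^{-1/2}$, so it is hidden under other sampling error that is $\sqrt s$ times larger. Our covariance uncovers it in three stages.
\begin{enumerate}
\item A two-dimensional \emph{clock} forces truncation to select a prescribed block of coordinates in each of the first $15$ iterations.
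\item The first $11$ blocks act linearly on a \emph{register}. They take a third finite difference in time, which cancels the large error to second order and leaves the small one. This works because every iteration sees the same error.
\item The next three blocks use truncation to round the register to signs, and then rotate these signs until they oppose $(\hS-\Sigma)v$. The correlation is erased, and the last block traps the iterate forever.
\end{enumerate}

\noindent\textbf{Scope.} These are worst-case lower bounds for a specific algorithm. As in the covariance thresholding counterexample of \cite{KSTZ26}, the instance depends on the sample size and the tuning parameter, here $n$ and $r$. We do not rule out a variant that chooses $r$ at random or from the data, and the factor of $\log d$ in the table remains open. Our constants are large, so there is no conflict with the experiments of \cite{KSTZ26}.

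\subsection{Related work}

\textbf{Counterexamples for truncated iterations.} The closest result is due to Iakovidis and Pensia \cite[Theorem F.1]{IP26}. They construct a positive semidefinite matrix on which every restart is trapped on a support of low value, although a sparse vector of high value exists. Their example concerns matrices without a sparse top eigenvector, so it lies outside Model~\ref{model}, and sampling error plays no role in it. We also use blocks of coordinates as traps. However, our instances satisfy Model~\ref{model}, and at the prescribed truncation level the method would succeed on them if it were given $\Sigma$. The need to relax the sparsity level in iterative hard thresholding is studied in \cite{LB18}.

\medskip\noindent\textbf{Fresh and reused samples.} Leave-one-out arguments remove sample splitting from several nonconvex estimation methods \cite{MWCC20,CCFM19}. In Gaussian single-index and multi-index models, reuse can even help \cite{DTA24,KJW26}. In the other direction, full-batch gradient descent can generalize worse than one-pass SGD on specially designed nonsmooth convex losses \cite{AKL21,Liv24}. In our setting the objective is a fixed quadratic form and the data are Gaussian, so only the covariance can be designed.

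\medskip\noindent\textbf{Adaptive data analysis.} Overfitting a sample by learning the signs of many small errors and then aggregating them is a known attack \cite{DFH15,BH15}. Our construction makes the truncated power method carry out such an attack on itself. In analyzing the sign step, we use a spherical version of Bussgang's observation that a nonlinearity acts linearly on Gaussian cross-correlations \cite{Bus52}.

\section{Preliminaries}

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm and $\Pi_{\cV}$ for the orthogonal projection onto a subspace $\cV$. In an identity between vectors or matrices, $O(\cdot)$ bounds the Euclidean or operator norm of the remainder. Logarithms are natural, and ties in $\Top_r$ are broken arbitrarily. An event holds \emph{with high probability} if it fails with probability $O(s^{-A})$, where $A$ can be any constant at the expense of the other constants. We intersect $s^{O(1)}$ such events without comment. In all lower bounds $s$ is sufficiently large, and
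\[
P:=\lfloor s/4\rfloor,\qquad \eps:=(2P)^{-1/2},\qquad K:=10^4,\qquad\text{so that } 2/s\le\eps^2\le3/s.
\]

\noindent\textbf{Factor form.} We specify a Gaussian instance by a list of \emph{loadings} $\ell_1,\dots,\ell_d\in\R^D$, the rows of a matrix $L$. A sample is $Lz$ with $z\sim N(0,I_D)$, so $\Sigma=LL^\top$. We call the standard basis vectors of $\R^D$ \emph{factors}. One factor is named $g$, and we always arrange that
\begin{equation}\label{eq:valid}
L^\top Lg=g,\qquad \|L^\top L-gg^\top\|_{\op}\le0.9.
\end{equation}
Then $v=Lg$ is the top eigenvector of $\Sigma$, and Model~\ref{model} holds if at most $s$ loadings involve $g$.

The sample covariance of a batch is $LGL^\top$, where $G=I+E$ is the sample covariance of the vectors $z$. The \emph{state} of an iterate $u$ is $y=L^\top u$, which we track up to a nonzero scalar. Restart $j$ begins in state $\ell_j$. In state $y$, loading $\ell$ has \emph{score} $\ip\ell{Gy}$, and the $r$ loadings with the largest absolute scores are \emph{kept}. The next state is
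\begin{equation}\label{eq:update}
y'=\sum_{\ell\text{ kept}}\ell\ell^\top Gy.
\end{equation}
Since $\ip vu=\ip g{L^\top u}$ and $\|L^\top u\|\le1$, every iterate satisfies
\begin{equation}\label{eq:corr}
|\ip vu|\le|\ip gy|/\|y\|.
\end{equation}

Suppose that the norm bound in \eqref{eq:valid} is strict, and that some loading $\ell\perp g$ occurs at least $r$ times. We can then \emph{pad} the instance to any larger dimension by adding copies of a tiny multiple of $\ell$. These are never kept with a nonzero score, and their restarts have the same states as a restart from $\ell$.

\medskip\noindent\textbf{Concentration facts.} Let $G=I+E$ be the sample covariance of $B$ independent standard Gaussian vectors.

\begin{fact}[{\cite[Exercise 4.7.3]{Ver18}}]\label{fact:cov}
Let $\cV$ be a fixed subspace of dimension $q$, with $q+\log s\le B$. With high probability, $\|\Pi_\cV E\Pi_\cV\|_{\op}=O(\sqrt{(q+\log s)/B})$. In particular, any fixed entry of $E$ is $O(\sqrt{\log s/B})$.
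\end{fact}

\begin{fact}\label{fact:fresh}
Let $\cV$ be spanned by a set of factors, and let $y\in\cV$ depend only on the projections of the samples onto $\cV$. Given these projections, the variables $\ip f{Gy}$, for factors $f\notin\cV$, are independent with law $N(0,y^\top Gy/B)$.
\end{fact}

\begin{fact}\label{fact:sphere}
Let $x$ have a rotation-invariant law in a Euclidean space of dimension $q$, and let $e$ be fixed. With high probability, $|\ip xe|=O(\|x\|\|e\|\sqrt{\log s/q})$. If $x$ is uniform on the unit sphere of $\R^q$, then with high probability $\|x\|_1/\sqrt q=\sqrt{2/\pi}+O(\sqrt{\log s/q})$.
\end{fact}

Fact~\ref{fact:fresh} is immediate from independence of the factors. Fact~\ref{fact:sphere} follows from concentration of Lipschitz functions on the sphere \cite[Theorem 5.1.4]{Ver18}.

\section{Counterexamples}\label{sec:simple}

We begin with three simple obstructions that apply to both variants.

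\subsection{Large truncation level}

If $r$ is large relative to the batch size, noise fills the iterate.

\begin{lemma}\label{lem:large}
Let $d$ be sufficiently large, $B\le\sqrt d$, and $r\log d\ge KB$. Let $\Sigma=\mathrm{diag}(1,0.9,\dots,0.9)$, and fix one batch of $B$ Gaussian samples. With probability at least $0.9$, every vector $u$ that an iteration on this batch can output has $\ip uv^2\le0.1$.
\end{lemma}
\begin{proof}
Let $X\in\R^{B\times d}$ be the data matrix, with columns $X_j$. Any output is proportional to $\Top_r(X^\top f)$ for a unit vector $f\in\R^B$. For fixed $f$ and $j\ge2$, the event $\ip{X_j}f\ge\frac12\sqrt{\log d}$ has probability at least $d^{-1/6}$. Halfspaces in $\R^B$ have VC dimension $B+1$. Hence the largest deviation, over $f$, of the empirical frequency of this event from its probability has expectation $O(\sqrt{B/d})=O(d^{-1/4})$ \cite[Theorem 8.3.23]{Ver18}. By Markov's inequality, with probability at least $0.99$, for every $f$ the event holds for at least $d^{3/4}$ columns. In that case
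\[
\|\Top_r(X^\top f)\|^2\ge\tfrac14\min(r,d^{3/4})\log d\ge2500B.
\]
Also $\ip{X_1}f^2\le\|X_1\|^2\le100B$ with probability at least $0.99$. Since $v=e_1$, the claim follows.
\end{proof}

\subsection{Small truncation level}

The requirement $r=\Omega(s^2)$ of \cite{KSTZ26} is necessary even when the batches are arbitrarily large.

\begin{lemma}\label{lem:small}
Let $r\le s^2/K$, $d\ge s^3$, and $B\ge C_0r\log s$ for a large constant $C_0$. Suppose that at most $s^3$ distinct batches are used. There is a Gaussian instance on which, with high probability, every iterate $u$ has $\ip uv^2\le12/s$.
\end{lemma}
\begin{proof}
Use factors $g,h_1,\dots,h_P$. Group $i$ consists of the two loadings $\eps g\pm\frac12h_i$ and $r$ copies of $h_i/(2\sqrt r)$. Then $L^\top L=gg^\top+\frac34\sum_ih_ih_i^\top$, and we pad to dimension $d$. By Fact~\ref{fact:cov}, we may assume that all entries of $E$ have magnitude at most $0.01/\sqrt r$ in every batch.

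Every loading of group $i$ is a multiple of a vector $h_i+ag$ with $|a|\le2\eps$. We claim that states of this form are preserved. In such a state $y$, the $r$ identical loadings of group $i$ have score at least $0.49/\sqrt r$. Every loading of another group has absolute score at most $2\eps^2+0.02/\sqrt r\le0.08/\sqrt r$. So only loadings of group $i$ are kept. Moreover, $\ip{h_i+a'g}{Gy}>0$ whenever $|a'|\le2\eps$. By \eqref{eq:update}, the next state is a positive combination of vectors of this form. This proves the claim, and \eqref{eq:corr} gives $\ip uv^2\le4\eps^2$.
\end{proof}

\subsection{Few iterations}

\begin{lemma}\label{lem:few}
Let $d\ge r\ge s$, $B\ge s^2$, and $T\le\frac14\log s$. There is a Gaussian instance on which, with high probability, every iterate $u$ has $\ip uv^2=O(s^{-0.4})$.
\end{lemma}
\begin{proof}
Take the $2P$ loadings $\eps g\pm\frac12h_i$, followed by $d-2P$ copies of $\eps h_1/\sqrt d$. Then \eqref{eq:valid} holds, and $L^\top L=\frac12(I+gg^\top)+O(\eps^2)$. By Fact~\ref{fact:cov}, $\|E\|_{\op}=O(\eps)$ in every batch. Since $r\ge2P$, the part of the score vector removed by truncation has norm at most that of its last $d-2P$ entries, which is $O(\eps\|y\|)$. Therefore
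\[
y'=\tfrac12(I+gg^\top)y+O(\eps\|y\|).
\]
The ratio $\alpha=|\ip gy|/\|y\|$ starts at no more than $2\eps$ and obeys $\alpha'\le3\alpha+O(\eps)$. It thus stays $O(3^T\eps)=O(s^{-0.2})$.
\end{proof}

\section{Main Results}

Lemmas~\ref{lem:large} and~\ref{lem:small} leave the range $s^2\lesssim r\lesssim n/\log d$, which contains the parameters for which \Disj\ succeeds. In Sections~\ref{sec:instance}--\ref{sec:trap} we study \Full\ under the assumptions
\begin{equation}\label{eq:regime}
r\ge s^2/K,\qquad r\log s\le\omega n,\qquad n\le\omega s^3,\qquad d\ge s^6,
\end{equation}
where $\omega>0$ is a small constant, chosen last. Implied constants do not depend on $\omega$, and $o(\cdot)$ refers to the limit $\omega\to0$, uniformly over \eqref{eq:regime}. This limit forces $s\to\infty$. With $\kappa:=\sqrt{s/n}$ and $\nu:=\sqrt{\log s/n}$, we have
\begin{equation}\label{eq:scales}
\eps\kappa=O(\nu),\qquad \nu=o(r^{-1/2}),\qquad r^{-1/2}=O(\eps^2),\qquad \eps^2=o(\kappa),\qquad \kappa=o(\eps).
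\end{equation}

\subsection{The hard instance}\label{sec:instance}

We first fix some vectors in the plane. Let $h:=(1,0)$ and $\theta_t:=(\cos\frac{t\pi}3,\sin\frac{t\pi}3)$, so that
\[
\ip{\theta_{t+1}}{\theta_t}=\tfrac12,\qquad\theta_{t+3}=-\theta_t.
\]
Given $\eta,\chi>0$, let $H:=2\eta^2hh^\top$, and set
\[
\chi_0=\dots=\chi_{11}=0,\qquad\chi_{12}=\chi_{13}=\chi,\qquad\chi_{14}=5\chi.
\]
In the next lemma, $p_t$ is the intended position of the clock after $t$ iterations. The pair $(b_t,\phi_t)$ describes the block to be selected in iteration $t$. The proof is elementary and is given in Appendix~\ref{app:design}.

\begin{lemma}\label{lem:design}
There are positive universal constants $\eta\le10^{-3}$, $\bar\chi\le\frac15$, $\mu$, and $\lambda_0=1,\lambda_1,\dots,\lambda_{11}$ with the following property. For every $\chi\in[\bar\chi/2,\bar\chi]$, there are $b_1,\dots,b_{15},p_0,\dots,p_{14}\in\R^2$ and $\phi_1,\dots,\phi_{14}>0$ such that the following hold.
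\begin{enumerate}
\item[(a)] \textup{(Size.)} $\sum_t\|b_t\|^2+\sum_t\phi_t^2\le0.01$, $\|p_t\|\le1$, and $\phi_t=\Omega(1)$.
\item[(b)] \textup{(Trajectory.)} $p_t=\lambda_t(1,t)$ for $t\le11$. With $\zeta_t:=\ip{b_t}{p_{t-1}}+\frac12\phi_t\chi_{t-1}$, we have $p_t=Hp_{t-1}+\zeta_tb_t$ for $t\in[14]$, and $\zeta_t\phi_t=\chi_t$ for $12\le t\le14$.
\item[(c)] \textup{(Order.)} For $0\le t\le14$ and $t'\ne t+1$, we have $\ip h{p_t}\ge\mu$ and $\ip{b_{t+1}}{p_t}\ge|\ip{b_{t'}}{p_t}|+2\chi_t+\mu$.
\item[(d)] \textup{(Rest.)} Let $\cU$ be the set of unit vectors within distance $\mu$ of $b_{15}/\|b_{15}\|$. For $q\in\cU$ and $t'\le14$, we have $\ip hq\ge\mu$ and $\ip{b_{15}}q\ge|\ip{b_{t'}}q|+\mu$. For $q\in\cU\cup\{p_{14}\}$, the unit vector in the direction of $(H+b_{15}b_{15}^\top)q$ is within $\mu/2$ of $b_{15}/\|b_{15}\|$.
\item[(e)] \textup{(Filter.)} For $t\in[12]$,
\begin{equation}\label{eq:weights}
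w_t:=\prod_{t'=t}^{11}\frac{\phi_{t'}^2}2=\binom3{\lfloor(t-1)/3\rfloor}\frac{\lambda_{11}}{\lambda_{t-1}}.
\end{equation}
The vector $\psi:=\sum_{t=1}^{12}w_t\theta_t$ has positive inner product with $\theta_{12}$ and with $\theta_{13}$. With $\hat\psi:=\psi/\|\psi\|$, the number $\Gamma:=-\ip{\hat\psi}{\theta_{12}+\theta_{13}+5\theta_{14}}$ is positive.
\end{enumerate}
\end{lemma}

\noindent\textbf{Parameters.} By \eqref{eq:weights}, $\Gamma$ does not depend on $\chi$. Define
\[
m_0:=\frac{\pi n\eps^2}{2(\eta\bar\chi\Gamma)^2},\qquad k:=\Big\lfloor\frac{r-4P}{2m_0}\Big\rfloor,\qquad m:=\Big\lceil\frac{r-4P}{2k}\Big\rceil,\qquad N:=2km,\qquad\chi:=\bar\chi\sqrt{\frac{m_0}m}.
\]
Here $m_0=\Theta(n/s)$, so $k=\Theta(rs/n)$. By \eqref{eq:regime}, $k\to\infty$ and $k=o(s)$. It follows that $m_0\le m\le(1+o(1))m_0$, so $\chi$ is admissible in Lemma~\ref{lem:design}. It also follows that $2P\le r-N\le4P$. We record that
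\begin{equation}\label{eq:tune}
\chi\Gamma\sqrt{\frac{2m}{\pi n}}=\frac\eps\eta,\qquad m^{-1/2}=\Theta(\kappa),\qquad\eps\sqrt{\frac{\log s}m}=\Theta(\nu),\qquad\nu\sqrt m=o(1).
\end{equation}

\noindent\textbf{Loadings.} The instance consists of $P$ \emph{gadgets}, which share only the factor $g$. Each gadget has a clock space $\cC=\R^2$, which contains its vectors $h,b_t,p_t$, and a register space $\cR=\R^m\otimes\R^2$. Its loadings are as follows.
\begin{itemize}
\item \emph{Support loadings:} the two vectors $\eps g\pm\eta h$.
\item \emph{Block $\cB_t$, for $t\in[14]$:} the $2m$ vectors $N^{-1/2}(b_t\pm\phi_t\sqrt m\,e_j\otimes\theta_t)$, $j\in[m]$. Each is repeated $k$ times if $t\le11$, and $2k$ times if $t\ge12$.
\item \emph{Block $\cB_{15}$:} $r$ copies of $N^{-1/2}b_{15}$.
\item \emph{Sinks:} $r$ copies of $f/(2\sqrt r)$, for each of the $2m$ factors $f$ of $\cR$.
\end{itemize}
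Finally, we choose $r-N-2P$ of the $2P$ support loadings, and replace each chosen $\ell$ by two copies of $\ell/\sqrt2$. This leaves $L^\top L$ unchanged, and makes the total number of support loadings exactly $r-N\le s$.

Cross terms cancel in $L^\top L$, because the signs come in pairs. So $L^\top L$ is block diagonal and fixes $g$. By Lemma~\ref{lem:design}(a), it has norm at most $0.3$ on each clock and register space. Thus \eqref{eq:valid} holds. There are $O(smr)=O(nr)=o(s^6)$ loadings, and we pad to dimension $d$.

\subsection{Extracting the sampling error}

Consider a restart from a support loading. Let $\cC$ and $\cR$ be the spaces of its gadget, and let $\cO$ be the span of the factors $h$ of the other $P-1$ gadgets. Put
\[
\cN:=\R g\oplus\cC\oplus\cO,\qquad\cV:=\cN\oplus\cR.
\]
For $\theta\in\R^2$, let $\Theta(\theta):\R^m\to\cR$ be the map $x\mapsto x\otimes\theta$, and write $\Theta_t:=\Theta(\theta_t)$. The error that the iterates will learn is the matrix $\Xi\in\R^{m\times2}$ defined by $\Xi\theta=\Theta(\theta)^\top Eg$. With high probability,
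\begin{gather}
\max_{i,j}|E_{ij}|=O(\nu),\qquad\|\Pi_\cN E\Pi_\cN\|_{\op}=O(\kappa),\qquad\|\Pi_\cV E\Pi_\cV\|_{\op}=O(\eps),\label{eq:E}\\
\Xi^\top\Xi=\frac mn\Big(I_2+O\big(\sqrt{\log s/m}\big)\Big).\label{eq:Xi}
\end{gather}
Here \eqref{eq:E} follows from Fact~\ref{fact:cov}, since $\dim\cN=O(s)$ and $\dim\cV=O(n/s)$. For \eqref{eq:Xi}, Fact~\ref{fact:fresh} shows that the entries of $\Xi$ are conditionally independent Gaussians of variance $g^\top Gg/n=(1+O(\nu))/n$, and we apply Fact~\ref{fact:cov} to the $m$ rows.

We first analyze a \emph{scheduled trajectory}, in which the kept loadings are prescribed. Section~\ref{sec:trap} shows that the algorithm follows it. After rescaling, the initial state is
\[
y_0=h+ag,\qquad a=\pm\eps/\eta.
\]
In step $t\le11$, the schedule keeps the support loadings of all gadgets and the block $\cB_t$ of this gadget. Thus $y_t=M_tGy_{t-1}$, where
\begin{equation}\label{eq:M}
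M_t:=gg^\top+2\eta^2\Pi_\cO+H+b_tb_t^\top+\phi_t^2\Theta_t\Theta_t^\top.
\end{equation}
For $t\in[12]$, let $\rho_t:=\Theta_t^\top Gy_{t-1}\in\R^m$. The clock contributes terms of order $\eps$ to these vectors, while $\Xi$ contributes terms of order $\eps^2$. The next lemma shows that the larger terms cancel at $t=12$.

\begin{lemma}\label{lem:filter}
Under \eqref{eq:E}, we have $\rho_{12}=a\,\Xi\psi+O(\eps\kappa)$.
\end{lemma}
\begin{proof}
For $t\le11$, the matrix $M_t$ has norm at most $1$, preserves $\cN$ and $\cR$, and vanishes on $\cV^\perp$. By Lemma~\ref{lem:design}(b), it maps $p_{t-1}+ag$ to $p_t+ag$. We claim that for $0\le t\le11$,
\begin{equation}\label{eq:coarse}
\Pi_\cN y_t=p_t+ag+O(\kappa),\qquad\Pi_\cR y_t=O(\eps).
\end{equation}
Indeed, if this holds at time $t$, then \eqref{eq:E} gives $\Pi_\cN Ey_t=O(\kappa+\eps^2)=O(\kappa)$ and $\Pi_\cR Ey_t=O(\eps)$, so it holds at time $t+1$.

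Let $A_t:=2\Theta_{t+1}^\top G\Theta_t$. Then $A_t=I+O(\eps)$. Also $A_{t+3}=A_t$, because $\Theta_{t+3}=-\Theta_t$ and $G$ is the same in every step. Since $\Pi_\cR y_t=\phi_t^2\Theta_t\rho_t$, we have
\[
\rho_1=\Theta_1^\top Ey_0,\qquad\rho_{t+1}=\tfrac12\phi_t^2A_t\rho_t+\Theta_{t+1}^\top E\,\Pi_\cN y_t.
\]
Unrolling this recursion and applying \eqref{eq:coarse} gives
\begin{equation}\label{eq:unroll}
\rho_{12}=\sum_{t=1}^{12}w_t\,A_{11}\cdots A_t\,\Theta_t^\top E(p_{t-1}+ag)+O(\eps\kappa),
\end{equation}
where the product is empty for $t=12$. As $|a|$, $\|\Xi\|_{\op}$ and $\|A_t-I\|_{\op}$ are all $O(\eps)$, the terms containing $ag$ sum to $a\,\Xi\psi+O(\eps^3)$.

For the terms containing $p_{t-1}$, write $t=3q+i$ with $q\in\{0,1,2,3\}$ and $i\in\{1,2,3\}$. Put $Q:=A_{11}A_{10}A_9$ and $R_i:=A_{11}\cdots A_{9+i}$, so that $R_3=I$. Periodicity and \eqref{eq:weights} give
\[
A_{11}\cdots A_t=Q^{3-q}R_i,\qquad\Theta_t=(-1)^q\Theta_i,\qquad w_tp_{t-1}=\lambda_{11}\binom3q(c_i+qc),
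\]
where $c_i:=(1,i-1)$ and $c:=(0,3)$ are vectors in $\cC$. Now
\[
\sum_{q=0}^3(-1)^q\binom3qQ^{3-q}=(Q-I)^3,\qquad\sum_{q=0}^3(-1)^q\binom3q\,q\,Q^{3-q}=-3(Q-I)^2.
\]
So the terms of \eqref{eq:unroll} containing $p_{t-1}$ sum to
\[
\lambda_{11}\sum_{i=1}^3\Big[(Q-I)^3R_i\Theta_i^\top Ec_i-3(Q-I)^2R_i\Theta_i^\top Ec\Big]=O(\eps^3).
\]
Finally, $\eps^3=O(\eps\kappa)$ by \eqref{eq:scales}.
\end{proof}

\subsection{Cancelling the signal}

By \eqref{eq:Xi}, $\|a\,\Xi\psi\|=\Theta(\eps^2)$, which dominates the error in Lemma~\ref{lem:filter}. In particular, $\rho_{12}$ is a nonzero polynomial function of the samples, so it is nonzero almost surely. Define the unit vectors
\[
\rho:=\frac{\rho_{12}}{\|\rho_{12}\|},\qquad\sigma:=\frac{\sign(\rho)}{\sqrt m},\qquad\xi:=\frac{\Xi\psi}{\|\Xi\psi\|}.
\]
Under \eqref{eq:E} and \eqref{eq:Xi},
\begin{equation}\label{eq:rho}
\rho=\sign(a)\,\xi+O(\kappa/\eps).
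\end{equation}

In steps $t=12,13,14$, the schedule keeps all support loadings and half of $\cB_t$: for each $j$, the loadings whose sign agrees with that of $\sigma_j$. So $y_t=M_tGy_{t-1}$, where $M_t$ is now the right-hand side of \eqref{eq:M} plus
\[
\phi_t\big(b_t(\Theta_t\sigma)^\top+(\Theta_t\sigma)b_t^\top\big).
\]
We still have $\|M_t\|_{\op}\le1$, because $0\preceq M_t\preceq L^\top L$.

To control the scores we need entrywise bounds on $Gy_t$, although $y_t$ depends strongly on $G$. We obtain them from two symmetries, both of which preserve the law of the samples.
\begin{enumerate}
\item[(S1)] Apply an orthogonal map of $\cO$ to every sample. This map fixes $y_0$ and commutes with every $M_t$. So $\rho$ is unchanged, and each $y_t$ is transformed by the same map.
\item[(S2)] For an orthogonal $V\in\R^{m\times m}$, apply $V\otimes I_2$ to the $\cR$-component of every sample. This map fixes $y_0$ and commutes with $M_1,\dots,M_{11}$, so it sends $\rho$ to $V\rho$. Hence $\rho$ is uniform on the sphere, and given $\rho$, the law of the samples is invariant under all $V$ that fix $\rho$. If $V$ fixes both $\rho$ and $\sigma$, the map also commutes with $M_{12},M_{13},M_{14}$, so each $y_t$ is transformed by it.
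\end{enumerate}
In particular, $\rho$ almost surely has no zero entry. By Fact~\ref{fact:sphere}, with high probability,
\begin{equation}\label{eq:flat}
\|\rho\|_\infty=O\big(\sqrt{\log s/m}\big),\qquad\ip\sigma\rho=\sqrt{2/\pi}+O\big(\sqrt{\log s/m}\big).
\end{equation}

\begin{lemma}\label{lem:readings}
With high probability, the scheduled trajectory satisfies the following for $0\le t\le14$.
\begin{enumerate}
\item[(i)] Both $y_t$ and $\Pi_\cV Gy_t$ equal $p_t+\chi_t\Theta_t\sigma+O(\eps)$.
\item[(ii)] $\ip g{Gy_t}=\tau_ta+O(\kappa)$, where $\tau_t\ge1$ for $t\le13$ and $\tau_{14}=0$.
\item[(iii)] $\ip f{Gy_t}=O(\nu)$ for every factor $f$ of another gadget.
\item[(iv)] $\|\Pi_\cR Gy_t-\chi_t\Theta_t\sigma\|_\infty=O(\nu)$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Part (i).} For $t\ge12$, a direct computation and Lemma~\ref{lem:design}(b) give
\[
M_t(p_{t-1}+\chi_{t-1}\Theta_{t-1}\sigma)=Hp_{t-1}+\zeta_t(b_t+\phi_t\Theta_t\sigma)=p_t+\chi_t\Theta_t\sigma.
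\]
For $t\le11$ we have $M_tp_{t-1}=p_t$. The claim follows by induction from $y_0=p_0+O(\eps)$, $y_t\in\cV$, and \eqref{eq:E}.

\emph{Linearizing the sign.} Let $f$ be a factor in $\cN$, and let $x:=\Theta_t^\top Ef$. Under (S2), $x$ is sent to $Vx$. So given $\rho$, the projection of $x$ onto $\rho^\perp$ has a rotation-invariant law. By Fact~\ref{fact:sphere}, \eqref{eq:flat}, and $\|x\|=O(\eps)$,
\[
\ip{\sigma-\sqrt{2/\pi}\,\rho}x=O\big(\eps\sqrt{\log s/m}\big)=O(\nu).
\]
Thus the vector $\tilde y_t:=y_t-\chi_t\Theta_t(\sigma-\sqrt{2/\pi}\,\rho)$ satisfies
\begin{equation}\label{eq:lin1}
\|\Pi_\cN E(y_t-\tilde y_t)\|_\infty=O(\nu).
\end{equation}
By (i), \eqref{eq:rho}, and $\eps=O(\kappa/\eps)$, we have $\tilde y_t=p_t+\sign(a)\chi_t\sqrt{2/\pi}\,\Theta_t\xi+O(\kappa/\eps)$, with the remainder in $\cV$. Then \eqref{eq:E} gives
\begin{equation}\label{eq:lin2}
\Pi_\cN E\tilde y_t=\sign(a)\,\chi_t\sqrt{2/\pi}\;\Pi_\cN E\Theta_t\xi+O(\kappa).
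\end{equation}

\emph{Part (ii).} By \eqref{eq:Xi}, $\ip g{E\Theta_t\xi}=\ip{\Xi\theta_t}\xi=\sqrt{m/n}\,\ip{\hat\psi}{\theta_t}+O(\nu)$. Combining this with \eqref{eq:lin1}, \eqref{eq:lin2} and the first identity in \eqref{eq:tune} yields
\[
\ip g{Ey_t}=a\,\frac{\chi_t\ip{\hat\psi}{\theta_t}}{\chi\Gamma}+O(\kappa).
\]
Since $M_tg=g$, we have $\ip g{Gy_t}=a+\sum_{t'=0}^t\ip g{Ey_{t'}}$. So (ii) holds with
\[
\tau_t=1+\frac1{\chi\Gamma}\sum_{t'=0}^t\chi_{t'}\ip{\hat\psi}{\theta_{t'}}.
\]
Lemma~\ref{lem:design}(e) gives $\tau_t\ge1$ for $t\le13$, and $\tau_{14}=0$ by the definition of $\Gamma$.

\emph{Part (iii).} The scheduled trajectory depends only on the projections of the samples onto $\cV$. So Fact~\ref{fact:fresh} handles all factors $f\notin\cV$, and it remains to consider $\cO$. The vector $\Theta_t\xi$ depends only on the projections onto $\R g\oplus\cR$. By Fact~\ref{fact:fresh} and a chi-squared tail bound, $\|\Pi_\cO E\Theta_t\xi\|=O(\kappa)$. Hence $\|\Pi_\cO E\tilde y_t\|=O(\kappa)$ by \eqref{eq:lin2}. By (S1), the law of $\Pi_\cO E\tilde y_t$ is rotation-invariant in $\cO$, so Fact~\ref{fact:sphere} bounds its entries by $O(\kappa\sqrt{\log s/s})=O(\nu)$. With \eqref{eq:lin1}, we obtain $\|\Pi_\cO Ey_t\|_\infty=O(\nu)$. The claim now follows by induction from $\Pi_\cO y_0=0$ and
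\[
\Pi_\cO Gy_t=2\eta^2\,\Pi_\cO Gy_{t-1}+\Pi_\cO Ey_t.
\]

\emph{Part (iv).} Let $\theta$ be a standard basis vector of $\R^2$, and let $x:=\Theta(\theta)^\top(Gy_t-\chi_t\Theta_t\sigma)$. By (i), $\|x\|=O(\eps)$. By (S2), given $\rho$, the projection of $x$ onto $\{\rho,\sigma\}^\perp$ has a rotation-invariant law. Its entries are therefore $O(\eps\sqrt{\log s/m})=O(\nu)$. By \eqref{eq:flat}, $|\ip\sigma\rho|$ is bounded away from $1$, so every unit vector in the span of $\rho$ and $\sigma$ has entries $O(\sqrt{\log s/m})$. The projection of $x$ onto this span thus also has entries $O(\nu)$.
\end{proof}

\subsection{Trapping every restart}\label{sec:trap}

We now return to the algorithm. Assume that \eqref{eq:E} and Lemma~\ref{lem:readings} hold for all restarts from support loadings. The rest of the argument is deterministic.

Call a state \emph{trapped} if, up to scaling, it has one of the following forms in some gadget.
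\begin{itemize}
\item \emph{Clock type:} $q+a'g$, where $q\in\cU\subset\cC$ and $|a'|\le\kappa$.
\item \emph{Register type:} $e_j\otimes\theta+q+a'g$, where $j\in[m]$, $\|\theta\|=1$, $q\in\cC$, $\|q\|\le\eps$, and $|a'|\le\kappa$.
\end{itemize}

\begin{lemma}\label{lem:follow}
A restart from a support loading has the scheduled states $y_1,\dots,y_{14}$, and its next state is trapped.
\end{lemma}
\begin{proof}
Suppose that the state is $y_t$, where $0\le t\le14$. We compute the scores from Lemma~\ref{lem:readings}, using $\nu\sqrt m=o(1)$ and $N=(1-o(1))r$.

By (i) and (iv), each loading in block $\cB_{t'}$ of this gadget has score within $N^{-1/2}(\chi_t+o(1))$ of $N^{-1/2}\ip{b_{t'}}{p_t}$. By (iii) and (iv), all sinks and all blocks of other gadgets have scores $o(r^{-1/2})$. By Lemma~\ref{lem:design}(c), the loadings of $\cB_{t+1}$ therefore have positive scores $\Omega(r^{-1/2})$, and they outrank every other non-support loading. By Lemma~\ref{lem:design}(a), their scores are at most $r^{-1/2}\le100/s$. The support loadings of this gadget have absolute scores $\Omega(1)$, since $\ip h{p_t}\ge\mu$.

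Let $t\le13$. By (ii) and (iii), the support loadings of other gadgets have absolute scores at least
\[
2^{-1/2}\eps^2/\eta-O(\eps\kappa+\nu)\ge1000/s.
\]
So all $r-N$ support loadings are kept, together with the $N$ best loadings of $\cB_{t+1}$. If $t\le10$, these form the whole block. If $t\ge11$, the scores in the block are
\[
N^{-1/2}\Big(\ip{b_{t+1}}{Gy_t}\pm\phi_{t+1}\sqrt m\,(\Theta_{t+1}^\top Gy_t)_j\Big).
\]
The best half then consists of the loadings whose sign agrees with that of $(\Theta_{t+1}^\top Gy_t)_j$. For $t=11$, this is the sign of $\sigma_j$ by definition. For $t=12,13$, part (iv) gives $(\Theta_{t+1}^\top Gy_t)_j=\frac12\chi\sigma_j+o(m^{-1/2})$, so it is again the sign of $\sigma_j$. In all cases the next state is $y_{t+1}$.

Let $t=14$. Since $\tau_{14}=0$, the support loadings of other gadgets now have scores $O(\eps\kappa+\nu)=o(r^{-1/2})$. So the algorithm keeps the at most four support loadings of this gadget, and fills the remaining places from $\cB_{15}$. The next state is
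\begin{equation}\label{eq:rest}
\big(2\eps^2gg^\top+H+(1+o(1))\,b_{15}b_{15}^\top\big)Gy_{14}.
\end{equation}
Its $g$-component is $O(\eps^2\kappa)=o(\kappa)$. Its clock component is $(H+b_{15}b_{15}^\top)p_{14}+o(1)$, which has norm $\Omega(1)$. By Lemma~\ref{lem:design}(d), the state is of clock type.
\end{proof}

\begin{lemma}\label{lem:trap}
Every loading other than the support loadings is a trapped state, and the successor of a trapped state is trapped.
\end{lemma}
\begin{proof}
The loadings of $\cB_{15}$ are of clock type, and the sinks are of register type. The loadings of $\cB_t$ for $t\le14$ are of register type, because $\|b_t\|/(\phi_t\sqrt m)=O(\kappa)=o(\eps)$.

Let $y$ be trapped, and scaled as in the definition. It involves at most five factors, so $\|Gy-y\|_\infty=O(\nu)$ by \eqref{eq:E}. In particular, all loadings of other gadgets have scores $o(r^{-1/2})$.

Suppose that $y$ is of clock type. The sinks have scores $o(r^{-1/2})$, and the loadings of $\cB_{t'}$ have scores $N^{-1/2}(\ip{b_{t'}}q+o(1))$. By Lemma~\ref{lem:design}(d), the algorithm keeps the support loadings of this gadget and fills the remaining places from $\cB_{15}$. The next state is \eqref{eq:rest} with $y$ in place of $y_{14}$, and it is of clock type for the same reason.

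Suppose that $y$ is of register type, and let $\mathcal P:=e_j\otimes\R^2$. For one of the two factors of $\mathcal P$, the $r$ sinks have absolute score at least $\frac12(2^{-1/2}-o(1))r^{-1/2}\ge\frac13r^{-1/2}$. So every kept loading has absolute score at least $\frac13r^{-1/2}$. Non-support loadings orthogonal to $\mathcal P$ have scores $O((\eps+\nu\sqrt m)r^{-1/2})$, so they are not kept. Hence the next state $y'$ lies in $\mathcal P\oplus\cC\oplus\R g$. The projection of $Gy$ onto this space has norm $1+o(1)$, and
\[
\ip{y'}{Gy}=\sum_{\ell\text{ kept}}\ip\ell{Gy}^2\ge\tfrac19.
\]
Thus $\|y'\|\ge\frac19-o(1)$.

We have $|\ip{\eps g\pm\eta h}{Gy}|\le(\eta+o(1))\eps$. So the support loadings contribute at most $(2\eta^2+o(1))\eps$ to the clock component of $y'$, and $O(\eps^2)=o(\kappa)$ to its $g$-component. There are $O(k)$ block loadings that involve $\mathcal P$. Each has score $O(\sqrt{m/N})$ and clock component $O(N^{-1/2})$, so together they contribute $O(m^{-1/2})=o(\eps)$ to the clock component. It follows that $\|\Pi_{\mathcal P}y'\|\ge0.1$. After dividing by this norm, the clock component has norm at most $(20\eta^2+o(1))\eps\le\eps$, and the $g$-component is $o(\kappa)$. So $y'$ is of register type.
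\end{proof}

\begin{proposition}\label{prop:main}
There is a universal $\omega>0$ such that, under \eqref{eq:regime}, the instance of Section~\ref{sec:instance} has the following property. With probability at least $1-1/s$, the iterates of \Full\ satisfy $\ip{u_t^{(j)}}v^2=O(1/s)$ simultaneously for all $j\in[d]$ and $t\ge0$.
\end{proposition}
\begin{proof}
By Lemmas~\ref{lem:follow} and~\ref{lem:trap}, every state of every restart is scheduled or trapped. In both cases $|\ip gy|=O(\eps\|y\|)$. For scheduled states this follows from Lemma~\ref{lem:readings}(i) and $\|p_t\|\ge\mu$, and for trapped states it follows from the definition. Now apply \eqref{eq:corr}.
\end{proof}

Lemma~\ref{lem:trap} uses only the entrywise bound on $E$. So $15$ iterations on one batch already cause the failure, and it persists even if every later iteration uses the exact covariance $\Sigma$.

\subsection{Sample complexity lower bounds}

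We now combine Proposition~\ref{prop:main} with the counterexamples of Section~\ref{sec:simple}.

\begin{theorem}\label{thm:full}
There are universal constants $c,C>0$ such that the following holds. Let $s\ge C$, $d\ge s^C$, $n\le cs^3$, and $r\in[d]$. There is a Gaussian instance of Model~\ref{model} on which, with probability at least $0.9$, the iterates of \Full\ satisfy
\[
\ip{u_t^{(j)}}v^2\le0.1\qquad\text{for all }j\in[d]\text{ and all }t\ge1.
\]
\end{theorem}
\begin{proof}
Here $B=n\le\sqrt d$. If $r\log d\ge Kn$, use Lemma~\ref{lem:large}. Otherwise $r\log s\le(K/C)n$. Choose $c\le\omega$, and $C$ so large that $K/C\le\min(\omega,1/C_0)$. Then Lemma~\ref{lem:small} applies if $r\le s^2/K$, and Proposition~\ref{prop:main} applies if $r>s^2/K$.
\end{proof}

Since the theorem covers all iterates, early stopping and other rules for selecting a restart do not help.

\begin{theorem}\label{thm:disjoint}
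There are universal constants $c,C>0$ such that the following holds. Let $s\ge C$, $d\ge s^C$, $n\le cs^2\log s\log d$, $r\in[d]$, and $T\in[n]$. There is a Gaussian instance of Model~\ref{model} on which, with probability at least $0.9$, the output $u$ of \Disj\ has $\ip uv^2\le0.1$.
\end{theorem}
\begin{proof}
Again $B\le n\le\sqrt d$. If $r\log d\ge KB$, apply Lemma~\ref{lem:large} to the last batch. Otherwise,
\[
B>\frac{r\log d}K\ge\frac CK\,r\log s,\qquad T\le\frac nB\le\frac{cKs^2\log s}r.
\]
Take $c\le1/(4K^2)$ and $C$ large. If $r\le s^2/K$, then $T\le s^3$, and Lemma~\ref{lem:small} applies. If $r>s^2/K$, then $r\ge s$, $B\ge s^2$, and $T\le\frac14\log s$, so Lemma~\ref{lem:few} applies.
\end{proof}

\begin{thebibliography}{MWCC20}\small
\bibitem[AKL21]{AKL21} I.~Amir, T.~Koren, and R.~Livni. SGD generalizes better than GD (and regularization doesn't help). In \emph{COLT}, 2021.
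\bibitem[BH15]{BH15} A.~Blum and M.~Hardt. The ladder: A reliable leaderboard for machine learning competitions. In \emph{ICML}, 2015.
\bibitem[BR13]{BR13} Q.~Berthet and P.~Rigollet. Complexity theoretic lower bounds for sparse principal component detection. In \emph{COLT}, 2013.
\bibitem[Bus52]{Bus52} J.~J. Bussgang. Crosscorrelation functions of amplitude-distorted Gaussian signals. Technical Report 216, MIT Research Laboratory of Electronics, 1952.
\bibitem[CCFM19]{CCFM19} Y.~Chen, Y.~Chi, J.~Fan, and C.~Ma. Gradient descent with random initialization: Fast global convergence for nonconvex phase retrieval. \emph{Mathematical Programming}, 176, 2019.
\bibitem[DFH+15]{DFH15} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth. Preserving statistical validity in adaptive data analysis. In \emph{STOC}, 2015.
\bibitem[DTA+24]{DTA24} Y.~Dandi, E.~Troiani, L.~Arnaboldi, L.~Pesce, L.~Zdeborov\'a, and F.~Krzakala. The benefits of reusing batches for gradient descent in two-layer networks: Breaking the curse of information and leap exponents. arXiv:2402.03220, 2024.
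\bibitem[IP26]{IP26} G.~Iakovidis and A.~Pensia. Fast algorithms for sparse PCA and robust sparse estimation. arXiv:2609.09701, 2026.
\bibitem[JL09]{JL09} I.~M. Johnstone and A.~Y. Lu. On consistency and sparsity for principal components analysis in high dimensions. \emph{Journal of the American Statistical Association}, 104, 2009.
\bibitem[KJW+26]{KJW26} F.~Kova\v{c}evi\'c, H.~C. Ji, D.~Wu, M.~Soltanolkotabi, and M.~Mondelli. Full-batch gradient descent outperforms one-pass SGD: Sample complexity separation in single-index learning. arXiv:2602.02431, 2026.
\bibitem[KSTZ26]{KSTZ26} S.~Kumar, P.~Sarkar, K.~Tian, and P.~Zhang. Combinatorial sparse PCA beyond the spiked identity model. arXiv:2603.02607, 2026.
\bibitem[LB18]{LB18} H.~Liu and R.~Foygel Barber. Between hard and soft thresholding: Optimal iterative thresholding algorithms. arXiv:1804.08841, 2018.
\bibitem[Liv24]{Liv24} R.~Livni. The sample complexity of gradient descent in stochastic convex optimization. In \emph{NeurIPS}, 2024.
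\bibitem[MWCC20]{MWCC20} C.~Ma, K.~Wang, Y.~Chi, and Y.~Chen. Implicit regularization in nonconvex statistical estimation. \emph{Foundations of Computational Mathematics}, 20, 2020.
\bibitem[VCLR13]{VCLR13} V.~Q. Vu, J.~Cho, J.~Lei, and K.~Rohe. Fantope projection and selection: A near-optimal convex relaxation of sparse PCA. In \emph{NeurIPS}, 2013.
\bibitem[Ver18]{Ver18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[YZ13]{YZ13} X.-T. Yuan and T.~Zhang. Truncated power method for sparse eigenvalue problems. \emph{Journal of Machine Learning Research}, 14, 2013.
\end{thebibliography}

\appendix
\section{Deferred proofs}\label{app:design}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
We construct the vectors for $\eta=\chi=0$ and then perturb them. Let $\gamma_1=1$ and
\[
\frac{\gamma_{j+1}}{\gamma_j}=\frac{1+j(j-\frac12)}{1+(j+1)(j-\frac12)}.
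\]
The ratio $\frac{\gamma_{j+1}(1+(j+1)t)}{\gamma_j(1+jt)}$ is strictly increasing in $t\ge0$, and equals $1$ at $t=j-\frac12$. So for each integer $t\ge0$, the positive numbers $\gamma_j(1+jt)$, $j\in[15]$, have a unique maximum at $j=\min(t+1,15)$.

For $\beta>0$, set $\lambda_0=1$ and
\[
b_t^0:=\beta\gamma_t(1,t),\qquad\lambda_t:=\beta^2\gamma_t^2\big(1+t(t-1)\big)\lambda_{t-1},\qquad p_t^0:=\lambda_t(1,t).
\]
Then $p_t^0=\ip{b_t^0}{p_{t-1}^0}\,b_t^0$. Define $w_t$ by the right-hand side of \eqref{eq:weights}, and let $\phi_t:=\sqrt{2w_t/w_{t+1}}$ for $t\le11$. Since $w_{12}=1$, the identity \eqref{eq:weights} holds. As $\beta\to0$, we have $b_t^0\to0$ and $p_t^0\to0$ for $t\ge1$, and $\phi_t\to0$ and $w_t\to0$ for $t\le11$. Thus $\psi\to\theta_{12}=(1,0)$ and $\Gamma\to-(1+\frac12-\frac52)=1$. Fix $\beta$ so small that (e) holds, $\|p_t^0\|\le\frac12$ for $t\ge1$, and $\sum_t\|b_t^0\|^2+\sum_{t\le11}\phi_t^2\le0.005$.

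Set $b_t:=b_t^0$ for $t\ge12$. We have $\ip{b_j^0}{(1,t)}=\beta\gamma_j(1+jt)$. By the unique maximum above, we can fix $\mu>0$ so small that the inner product inequalities in (c) and (d) hold for the vectors $b_t^0,p_t^0$ and $\chi=0$, with margin $2\mu$ in place of $\mu$.

Now let $\eta$ and $\chi$ be small. For $0\le t\le11$, keep $p_t:=p_t^0$. For $t\in[11]$, use the symmetric rank-one update formula
\[
b_t:=\frac{p_t-Hp_{t-1}}{\sqrt{\ip{p_t-Hp_{t-1}}{p_{t-1}}}},
\]
which gives $p_t=Hp_{t-1}+\ip{b_t}{p_{t-1}}b_t$ exactly. For $t=12,13,14$ in turn, let $\phi_t$ be the positive solution of
\[
\phi_t\big(\ip{b_t}{p_{t-1}}+\tfrac12\phi_t\chi_{t-1}\big)=\chi_t,
\]
and let $p_t:=Hp_{t-1}+\zeta_tb_t$. This proves (b).

As $(\eta,\chi)\to(0,0)$, these quantities are well defined, $b_t\to b_t^0$, $p_t\to p_t^0$, and $\phi_{12},\phi_{13},\phi_{14}\to0$. The direction of $(H+b_{15}b_{15}^\top)q$ tends to that of $b_{15}$, uniformly over $\|q\|\le1$ with $\ip{b_{15}}q\ge\mu$. So we can fix $\eta$ and $\bar\chi$ so small that (c), (d), and the upper bounds in (a) hold for all $\chi\le\bar\chi$. Finally, $\phi_1,\dots,\phi_{11}$ are positive constants, and for $t\ge12$ we have $\zeta_t\le1$, so $\phi_t=\chi_t/\zeta_t\ge\bar\chi/2$.
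\end{proof}

\section{Upper bound with sample reuse}

For completeness, we derive the nearly matching upper bound. It is the argument of \cite{YZ13,KSTZ26}, with a uniform bound on the sampling error in place of independence.

\begin{proposition}\label{prop:upper}
Under Model~\ref{model} with $s\ge2$, let $\delta\in(0,1)$, $r\ge Cs^2$, $T\ge C\log s$, and $n\ge Crs\log(d/\delta)$ for a large constant $C$. With probability at least $1-\delta$, \Full\ returns $u$ with $\ip uv^2\ge0.9$.
\end{proposition}
\begin{proof}
Let $\tau:=10^{-5}/\sqrt s$, so that $\sqrt{s/r}\le\tau$. By sub-Gaussian covariance concentration and a union bound \cite[Corollary 1]{KSTZ26}, with probability at least $1-\delta$, every principal submatrix of $\hS-\Sigma$ of size at most $2r$ has operator norm at most $\tau$.

Let $u$ be an $r$-sparse unit vector, $\alpha:=|\ip uv|$, and $z:=\Top_r(\hS u)$. Then $|\ip{\hS u}v|\ge\alpha-\tau$ and
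\[
\|z\|\le\|\Sigma u\|+\tau\le\sqrt{0.81+0.19\alpha^2}+\tau.
\]
Each discarded entry has magnitude at most $\|z\|/\sqrt r$, so truncation changes the inner product with $v$ by at most $\tau\|z\|$. The next correlation therefore satisfies
\[
\alpha'\ge\frac{\alpha}{\sqrt{0.81+0.19\alpha^2}}-4\tau.
\]
The right-hand side is increasing in $\alpha$, and it is at least $(1+10^{-4})\alpha$ for $s^{-1/2}\le\alpha\le0.999$. Some restart begins with $\alpha\ge s^{-1/2}$. It reaches $\alpha\ge0.999$ within $O(\log s)$ iterations and stays there. By the selection rule, the output $u$ then satisfies $u^\top\Sigma u\ge0.998-2\tau\ge0.99$. Since $u^\top\Sigma u\le0.9+0.1\ip uv^2$, the claim follows.
\end{proof}

\end{document}
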